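# When Can Prediction Replace Lower-Level Solving? The Lower-Level Oracle Complexity of Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive methods for bi-level optimization try to save lower-level computation by learning how the lower-level response moves. We determine how many lower-level oracle calls prediction can save, up to logarithmic factors. Suppose that the upper objective has a Lipschitz gradient, and that the lower objective satisfies the Polyak–Łojasiewicz (PL) condition and has bounded derivatives of orders $2,\dots,p+2$. Let $d$ be the upper dimension plus the dimension of the lower solution set. For $d\gtrsim\log^2(1/\varepsilon)$, the number of lower-level calls needed to find an $\varepsilon$-stationary point of the original problem is
$$\widetilde\Theta\Big(\min_{1\le j\le p} d^{(j-1)/2}\,\varepsilon^{-(j+1)/j}\Big).$$
A fully first-order method attains this bound with $O(\varepsilon^{-2})$ upper-level calls. The lower bound covers all randomized algorithms that make polynomially many upper-level calls. Thus, when $p\ge2$ and $d$ is polynomially smaller than $1/\varepsilon$, almost all outer iterations need no lower-level call. When $p=1$ or $d\ge1/\varepsilon$, no predictor saves more than logarithmic factors in the worst case.

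## 1 Introduction

Bi-level optimization (BLO) models hyperparameter selection and data reweighting through the problem
$$\min_{x\in\mathbb R^{d_x},\,y\in\mathbb R^{d_y}}F(x,y)\qquad\text{s.t.}\qquad y\in S(x):=\arg\min_z f(x,z).\tag{1}$$
Access to $f$ is often the dominant cost, since it involves the training set. The upper variable may have few coordinates even when the response has millions.

Nested methods solve the lower problem after each upper update (Ghadimi & Wang, 2018). Warm-started and fully first-order methods make these solves cheaper (Ji et al., 2021; Kwon et al., 2023; Chen et al., 2025). They still call the lower-level oracle in every outer iteration. When $F$ has only a Lipschitz gradient, the best of their bounds is $\widetilde O(\varepsilon^{-2})$ lower-level calls.

SUPRO (Anonymous, 2026) proposes to amortize this work by learning the motion of the response online. Its tracking bound improves when predictions are accurate. Its analysis does not show that accurate predictions can be learned, and its stationarity guarantee concerns a fixed penalty. The underlying question remains: *how many lower-level calls are necessary if the algorithm may learn anything it likes from earlier calls?*

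The answer is
$$\mathcal N_p(d,\varepsilon):=\min_{1\le j\le p}d^{(j-1)/2}\varepsilon^{-(j+1)/j},\qquad d=d_x+\dim S(x).\tag{2}$$
Our contributions are the following.

- We construct an online predictor that provably supplies hypergradients of accuracy $\varepsilon/4$. Gradient descent with this predictor uses $\widetilde O(\mathcal N_p)$ lower-level gradients and needs no additional smoothness of $F$.
- We prove a matching lower bound for every $p\ge1$. It holds with a scalar, strongly convex lower problem, even if each lower-level call returns the exact response and its Jacobian.
- We prove both bounds for nonconvex PL lower problems with nonunique responses. A flat direction of the lower problem costs as much as an upper variable.

## 2 Related Works

**Complexity of BLO.** Chen et al. (2025) obtain $\widetilde O(\varepsilon^{-2})$ first-order complexity under lower-level strong convexity, and $\widetilde O(\varepsilon^{-7/4})$ when both levels are smoother. Chen, Ji & Zhang (2026) give condition-number lower bounds in high dimension, counting calls to a joint oracle for $F$ and $f$. Xiao et al. (2023) treat PL lower problems with Hessian-vector products, and we use their type of stationarity condition. Counting two oracles separately follows gradient sliding (Lan, 2016).

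**Predicted Responses and Lazy Derivatives.** Local response models appear in prediction-correction methods (Simonetto et al., 2016) and self-tuning networks (MacKay et al., 2019). Pan et al. (2026) bound the offline memory required for warm starts. The closest algorithmic work concerns single-level problems. Doikov et al. (2023) reuse Hessians, and Doikov & Grapiglia (2023) obtain $O(\sqrt d\,\varepsilon^{-3/2})$ gradient calls with finite differences. Doikov & Grapiglia (2025) and Kabgani (2026) extend lazy updates to one and two missing derivative orders. Our refresh schedule builds on this idea. Here the composite objective need not be twice differentiable, and differentiating a vector response costs a factor $d$ more than differentiating a scalar function. A second, scalar model removes that factor.

**Lower-Bound Techniques.** Hiding a chain behind random directions is standard (Carmon et al., 2020). Hidden paths give low-dimensional single-level bounds (Bubeck & Mikulincer, 2020), recently including the optimality of gradient descent in fixed dimension (arXiv:2612.39689; arXiv:2612.42959). Our path must remain hidden when upper-level calls are essentially free. We use the regularization of Lasry & Lions (1986) and an information argument in the spirit of adaptive sensing (Arias-Castro et al., 2013).

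## 3 The Proposed Method

### 3.1 From Response Tracking to Derivative Tracking

First suppose that $f(x,\cdot)$ is strongly convex, with minimizer $y^*(x)$, so that $d=d_x$. Put
$$\Phi(x)=F(x,y^*(x)),\qquad w(x)=\nabla_yF(x,y^*(x)).$$
Let $j$ attain the minimum in (2). We maintain two polynomials in $x$:

- a response model $\xi$ of degree at most $j-1$, with values in $\mathbb R^{d_y}$;
- a scalar model $\pi$ of degree at most $j$, which predicts the effect of the error $y^*-\xi$ on the upper objective.

The predicted hypergradient is
$$g(x)=\nabla_xF(x,\xi(x))+\nabla\xi(x)^\top\nabla_yF(x,\xi(x))+\nabla\pi(x).\tag{3}$$
Evaluating it requires no lower-level call.

### 3.2 Prediction and Multi-Rate Correction

A *refresh of order* $I\le j-1$ at $x$ has two steps.

1. Replace the derivatives of $\xi$ at $x$ of orders $0,\dots,I$ by estimates of those of $y^*$.
2. Freeze $\widehat w=\nabla_yF(x,\xi(x))$. Replace the derivatives of $\pi$ at $x$ of orders $1,\dots,I+1$ by estimates of those of $\langle\widehat w,y^*-\xi\rangle$.

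All other Taylor coefficients at $x$ are kept. A refresh costs $O(d^I)$ lower-level solves, so each order is refreshed $d$ times less often than the preceding one. Define
$$R_*=\varepsilon^{1/j}d^{-(j-1)/2}=\frac1{\varepsilon\,\mathcal N_p(d,\varepsilon)},\qquad T_i=\lfloor R_*/\varepsilon\rfloor\,d^i\quad(0\le i<j).\tag{4}$$
Comparing $j$ with $1$ and with $j-1$ in (2) gives $R_*\ge\varepsilon$ and $d^{j(j-1)/2}\le1/\varepsilon$. Hence
$$R_*d^{j-1}\le1,\qquad \prod_{i=0}^{j-1}(R_*d^i)=\varepsilon,\qquad d\le1/\varepsilon\ \text{ if } j\ge2.\tag{5}$$
The method takes normalized steps of length $\gamma\varepsilon$ along $-g$, for a small constant $\gamma$. It refreshes order $i$ every $T_i$ steps. Appendix A.1 lists the procedure.

### 3.3 Nonunique Responses

Near a feasible point, let the orthonormal columns of $E$ approximately span the kernel of $\nabla^2_{yy}f$. With $\mu$ the PL constant, consider
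$$\widetilde f((x,\nu),y)=f(x,y)+\tfrac\mu2\|E^\top y-\nu\|^2.\tag{6}$$
This function is locally strongly convex in $y$, and its local minimizer lies exactly in $S(x)$. We run the same method with upper variable $(x,\nu)$, and rebuild $E$ after travelling a constant distance.

## 4 Non-asymptotic Theory of Lower-Level Oracle Complexity

Tensor norms are operator norms. The integer $p\ge1$ is fixed.

**Assumption 4.1 (Lower-level geometry).** The function $f$ is $C^{p+2}$, with $\|\nabla^if\|\le L$ for $2\le i\le p+2$. Every $S(x)$ is nonempty, and for some $0<\mu\le L$,
$$\tfrac12\|\nabla_yf(x,y)\|^2\ge\mu\big(f(x,y)-\min_zf(x,z)\big)\qquad\text{for all }x,y.$$

The case $p=1$ corresponds to the usual Lipschitz-Hessian assumption. Write $\mathcal M=\{(x,y):y\in S(x)\}$.

**Assumption 4.2 (Outer regularity).** The gradient $\nabla F$ is $L$-Lipschitz and $\|\nabla_yF\|\le L$. The starting point $(0,0)$ lies in $\mathcal M$, and $F(0,0)-\inf_{\mathcal M}F\le\Delta$.

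Let $k=\dim\ker\nabla^2_{yy}f(0,0)$, which is the dimension of the lower solution set, and let $d=d_x+k$. Algorithms know $k,p,L,\mu,\Delta$. At a point of $\mathcal M$, define
$$\mathcal T=\ker\big[\nabla^2_{yx}f\ \ \nabla^2_{yy}f\big],\qquad \mathcal R=\|\operatorname{proj}_{\mathcal T}\nabla F\|.$$
Thus $\mathcal R$ is the KKT residual for the constraint $\nabla_yf=0$. An output is *$\varepsilon$-stationary* if it lies within distance $\varepsilon$ of a point of $\mathcal M$ with $\mathcal R\le\varepsilon$. Under strong convexity, $\mathcal R\le\|\nabla\Phi\|\le(1+L/\mu)\mathcal R$.

An *upper call* returns $F$ and $\nabla F$ at a point. A *lower call* returns $f$ and $\nabla f$. In the next two theorems, $0<\varepsilon<1/2$ and constants depend only on $p,L,\mu,\Delta$.

**Theorem 4.3 (Accuracy of the predictor).** *Suppose Assumptions 4.1 and 4.2 hold and $f(x,\cdot)$ is $\mu$-strongly convex. For a sufficiently small constant $\gamma$, every iterate of the method satisfies $\|g(x_t)-\nabla\Phi(x_t)\|\le\varepsilon/4$.*

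**Theorem 4.4 (Upper bound).** *Under Assumptions 4.1 and 4.2, the method finds an $\varepsilon$-stationary point with $O(\varepsilon^{-2})$ upper calls and*
$$O\big(\mathcal N_p(d,\varepsilon)\log^2(1/\varepsilon)+\min\{k,1/\varepsilon\}\log d_y\big)$$
*lower calls. It is deterministic if $k=0$, and otherwise succeeds with probability at least $0.9$. Under $\mu$-strong convexity, it returns $x$ with $\|\nabla\Phi(x)\|\le\varepsilon$ after $O(\mathcal N_p(d,\varepsilon)\log(1/\varepsilon))$ lower calls.*

**Theorem 4.5 (Matching lower bound).** *There are $c,C,\varepsilon_0>0$, depending only on $p$, with the following property. Let $\varepsilon\le\varepsilon_0$, $Q\ge1$, and*
$$d=d_x+k\ge C\log(1/\varepsilon)\log(Q/\varepsilon).$$
*Consider a randomized algorithm that makes at most $Q$ upper calls and at most*
$$c\,\mathcal N_p(d,\varepsilon)/\log^4(1/\varepsilon)$$
*lower calls. There is an instance with $d_y=k+1$, satisfying Assumptions 4.1 and 4.2 with $L=2$, $\mu=1/2$ and $\Delta=1$, on which its output fails to be $\varepsilon$-stationary with probability greater than $1/2$.*

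*This remains true if each lower call also returns a Hessian-vector product. For $k=0$, the lower problem is strongly convex, and each lower call may additionally return $y^*(x)$ and $\nabla y^*(x)$.*

A predictor trained online is part of the algorithm, so Theorem 4.5 covers every architecture and training loss. The number of upper calls in Theorem 4.4 is also nearly optimal.

**Corollary 4.6.** *For every $p$ and $d\ge C\log^2(1/\varepsilon)$, solving all instances of this class with probability at least $1/2$ requires $\Omega(\varepsilon^{-2}/\log^4(1/\varepsilon))$ upper calls, however many lower calls are made.*

The resulting regimes are as follows, up to logarithms and for $d\gtrsim\log^2(1/\varepsilon)$.

| Smoothness | Dimension | Lower calls | Upper calls |
|---|---|---|---|
| $p=1$ | any | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| any $p$ | $d\ge\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
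| $p\ge2$ | $\varepsilon^{-1/3}\le d\le\varepsilon^{-1}$ | $\sqrt d\,\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |
| $p\ge3$ | $\varepsilon^{-1/6}\le d\le\varepsilon^{-1/3}$ | $d\,\varepsilon^{-4/3}$ | $\varepsilon^{-2}$ |
| any $p$ | polylogarithmic | $\varepsilon^{-1-1/p}$ | $\varepsilon^{-2}$ |

In particular, correcting the response after every upper call is polynomially suboptimal whenever $p\ge2$ and $d\le\varepsilon^{-a}$ with $a<1$. On the other hand, $1/\varepsilon$ flat lower-level directions remove the worst-case gain, even if $x$ is a scalar.

## 5 Conclusion

Learning the response provably reduces the number of lower-level calls. The best possible reduction is determined by the smoothness of the lower problem and the dimension of the feasible set $\mathcal M$.

The results concern exact oracles and fixed conditioning. They do not count arithmetic, and the response model stores $O(d_yd^{j-1})$ numbers. The lower bound does not cover dimensions below $\log^2(1/\varepsilon)$ or upper objectives with additional smoothness.

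## References

Anonymous. From nested solving to predictive tracking: Learning lower-level dynamics for bi-level optimization. Submission to ICLR 2027, 2026.

E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of 2026.

L. Chen, Y. Ma, and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.

N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

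N. Doikov and G. N. Grapiglia. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992, 2025.

*Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

*Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689.

K. Ji, J. Yang, and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. *ICML*, 2021.

A. Kabgani. Multi-rate high-order regularization with an order-$(p-2)$ oracle. arXiv:2611.01819, 2026.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

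G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

M. MacKay, P. Vicol, J. Lorraine, D. Duvenaud, and R. Grosse. Self-tuning networks. *ICLR*, 2019.

S. Pan, Z. Shen, A. Castellano, and E. Mallada. The power of memory: Memory–computation tradeoffs in semi-amortized parametric optimization. arXiv:2612.17997, 2026.

Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. *Math. Program.*, 2024.

A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro. A class of prediction-correction methods for time-varying convex optimization. *IEEE Trans. Signal Process.*, 2016.

Q. Xiao, S. Lu, and T. Chen. An alternating optimization method for bilevel problems under the Polyak–Łojasiewicz condition. *NeurIPS*, 2023.

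## A Appendix

### A.1 Algorithm

**Algorithm 1 (Multi-rate response prediction).** Set $x_0=0$, $\xi=0$ and $\pi=0$. For $t=0,1,\dots$:

1. If $T_0$ divides $t$, let $I\le j-1$ be the largest index such that $T_I$ divides $t$. Perform a refresh of order $I$ at $x_t$, with derivative estimates of accuracy $\delta=\gamma\varepsilon$.
2. Compute $g_t=g(x_t)$ from (3).
3. If $\|g_t\|\le\varepsilon/2$, return $(x_t,\xi(x_t))$.
4. Otherwise set $x_{t+1}=x_t-\gamma\varepsilon\,g_t/\|g_t\|$.

### A.2 Proofs of the Upper Bounds

#### A.2.1 Strongly convex lower problems

Differentiating $\nabla_yf(x,y^*(x))=0$ repeatedly gives $\|\nabla^iy^*\|\le C$ for $1\le i\le p+1$, with $C$ independent of the dimensions. Hence $w$ and $\nabla\Phi$ are $C$-Lipschitz. Below, *polynomial accuracy* means accuracy $c\varepsilon^a$ for any prescribed constants $a,c>0$.

**Lemma A.1 (Cost of a refresh).** *If $\|x\|=O(1/\varepsilon)$, a refresh of order $I$ uses $O(d^I\log(1/\varepsilon))$ lower calls and one upper call.*

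*Proof.* Let $y_\sigma$ minimize $f(x,\cdot)+\sigma\langle\widehat w,\cdot\rangle$, for $0\le\sigma\le1$. Gradient descent computes it to polynomial accuracy in $O(\log(1/\varepsilon))$ calls. Moreover,
$$\frac{d}{d\sigma}\nabla_xf(x,y_\sigma)=-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\widehat w,$$
with the right side evaluated at $(x,y_\sigma)$. It is Lipschitz in $\sigma$ and equals $\nabla y^*(x)^\top\widehat w$ at zero. A difference quotient in $\sigma$ therefore evaluates $(\nabla y^*)^\top\widehat w$ to polynomial accuracy, as in Kwon et al. (2023).

Let $\phi$ be either $y^*$ or $(\nabla y^*)^\top\widehat w$, and let $i\le I$. Then $\|\nabla^{i+1}\phi\|\le C$. Coordinate forward differences of mesh $\tau$ estimate $\nabla^i\phi$ from at most $(d+1)^i$ values. If each value has error at most $\delta'$, the operator-norm error is at most $Cd^{i/2}(\tau+\delta'\tau^{-i})$. By (5), polynomially small $\tau$ and $\delta'$ make this at most $\delta$. ∎

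*Proof of Theorem 4.3.* Follow the polygonal path through the iterates, using on each segment the models in force there. For $0\le i\le j$, let $a_i$ and $b_i$ be the suprema along the path of the norms of
$$A_i(x)=\nabla^i(y^*-\xi)(x),\qquad B_i(x)=\big\langle w(x),\nabla^{i+1}(y^*-\xi)(x)\big\rangle-\nabla^{i+1}\pi(x).$$
The degree bounds on $\xi$ and $\pi$ give $a_j,b_j\le C$.

Fix $i<j$. A refresh of order less than $i$ changes neither $A_i$ nor $B_i$. After a refresh of order at least $i$, we have $\|A_i\|\le\delta$ and $\|\widehat w-w\|\le L\delta$, so $\|B_i\|\le\delta(1+La_{i+1})$. The path length between such refreshes is at most $\ell_i=\gamma R_*d^i\le1$. Integrating along the path gives
$$a_i\le\delta+\ell_ia_{i+1},\qquad b_i\le\delta(1+La_{i+1})+\ell_i(b_{i+1}+Ca_{i+1}).$$
The first recursion shows that every $a_i\le C$. Iterating both and using (5) yields
$$a_0+b_0\le C\Big(\delta+\prod_{i<j}\ell_i\Big)\le C\gamma\varepsilon.$$
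Finally,
$$\nabla\Phi-g=\big[\nabla_xF(x,y^*)-\nabla_xF(x,\xi)\big]+\nabla\xi^\top\big[w-\nabla_yF(x,\xi)\big]+B_0.$$
Since $\|\nabla\xi\|\le\|\nabla y^*\|+a_1\le C$, the norm is at most $C\gamma\varepsilon$. Take $\gamma$ small. ∎

*Proof of Theorem 4.4 under strong convexity.* At termination, $\|\nabla\Phi(x_t)\|\le3\varepsilon/4$ and $\|\xi(x_t)-y^*(x_t)\|\le\varepsilon$. Before termination, $\langle\nabla\Phi(x_t),g_t/\|g_t\|\rangle\ge\varepsilon/4$. Each step therefore decreases $\Phi$ by at least
$$\gamma\varepsilon^2/4-C\gamma^2\varepsilon^2\ge\gamma\varepsilon^2/8.$$
There are $T=O(\varepsilon^{-2})$ steps, and the path has length $O(1/\varepsilon)$. By Lemma A.1, the number of lower calls is $O(\log(1/\varepsilon))$ times
$$\sum_{i<j}d^i\Big(1+\frac T{T_i}\Big)\le j\,\frac{1+2T\varepsilon}{R_*}=O(\mathcal N_p).\tag{7}$$
∎

#### A.2.2 PL lower problems

We use two known consequences of Assumption 4.1.

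- The error bound $\operatorname{dist}(y,S(x))\le\|\nabla_yf(x,y)\|/\mu$ holds (Karimi et al., 2016).
- At a minimizer, every nonzero eigenvalue of $\nabla^2_{yy}f$ is at least $\mu$ (Rebjock & Boumal, 2024).

The second fact implies that nearby points of $\mathcal M$ have Hessian kernels of equal dimension, with nearby orthogonal projectors.

Fix an anchor $(x_0,y_0)\in\mathcal M$, with lower Hessian $H_0$ and kernel projector $P_0$. Let $E$ have $k$ orthonormal columns, with $\|EE^\top-P_0\|\le1/10$.

**Lemma A.2 (Exact local coordinates).** *There are constants $\rho,\rho'>0$ such that the following holds whenever $\|(x-x_0,\nu-E^\top y_0)\|\le\rho'$. The function (6) is $\mu/2$-strongly convex on $\|y-y_0\|\le\rho$. Its minimizer $\widetilde y(x,\nu)$ on this ball satisfies*
$$\|\widetilde y-y_0\|\le\rho/2,\qquad \widetilde y\in S(x),\qquad E^\top\widetilde y=\nu.$$
*At $(x,\widetilde y)$, we have $\mathcal R\le\|\nabla_{x,\nu}[F(x,\widetilde y(x,\nu))]\|$.*

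*Proof.* We have $H_0+\mu EE^\top\succeq0.9\mu I$, which gives strong convexity for small $\rho'\le\rho$. Since $\|\nabla_y\widetilde f((x,\nu),y_0)\|\le2L\rho'$, the minimizer is within $4L\rho'/\mu$ of $y_0$. Choose $\rho'$ so that this is at most $\rho/2$.

Stationarity puts $q=\nabla_yf(x,\widetilde y)$ in the range of $E$, so $\|P_0q\|\ge0.9\|q\|$. Let $\bar y$ be a nearest point of $S(x)$ to $\widetilde y$. Then $\|\widetilde y-\bar y\|\le\|q\|/\mu\le2L\rho/\mu$. Write $q=\bar H(\widetilde y-\bar y)$, where $\bar H$ is the average Hessian on the segment between them. For small $\rho$ we have $\|\bar H-H_0\|\le\mu/10$. As $P_0H_0=0$, this gives $\|P_0q\|\le0.1\|q\|$. Hence $q=0$, which proves $\widetilde y\in S(x)$ and $E^\top\widetilde y=\nu$.

The differential of $(x,\nu)\mapsto(x,\widetilde y)$ does not shrink any vector, because $E^\top\widetilde y=\nu$. Its image lies in $\mathcal T$, and $\dim\mathcal T\le d_x+k$. The image therefore equals $\mathcal T$, and the last claim follows. ∎

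*Proof of Theorem 4.4 in general.* Run Algorithm 1 on (6), using projected gradient descent on the ball for the lower solves. Lemma A.2 makes the analysis of Appendix A.2.1 applicable.

After path length $\rho'/2$, compute the current response to polynomial accuracy. Refine it by gradient descent on $f(x,\cdot)$ until it is within a fixed polynomial accuracy of $S(x)$. Take a nearest point of $S(x)$ as the next anchor, and restart. The change of anchor increases $F$ by at most $\gamma\varepsilon^3$, while each completed phase decreases $F$ by $\Omega(\varepsilon)$. There are thus $O(1/\varepsilon)$ phases and $O(\varepsilon^{-2})$ steps. Summing the middle expression of (7) over the phases gives $O(\mathcal N_p)$.

It remains to supply $E$. Since $\|(I-H_0/L)^t-P_0\|\le(1-\mu/L)^t$, gradient differences apply $P_0$ to polynomial accuracy in $O(\log(1/\varepsilon))$ calls.

If $j\ge2$, apply the new projector to the columns of the previous $E$ and orthonormalize. For small $\rho$, the projected matrix has singular values at least $1/2$. The cost is $O(k\log(1/\varepsilon))$ per phase, and $k\le d\le1/R_*$. In the first phase, project $k$ standard Gaussian vectors instead. With probability at least $0.9$, their matrix has norm $O(\sqrt{kd_y})$ and its projection has least singular value $\Omega(k^{-1/2})$. This initialization costs $O(k\log(2d_y))$ calls, and here $k\le1/\varepsilon$.

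If $j=1$, the cost of Algorithm 1 does not depend on the upper dimension. Replace the added term in (6) by $\frac\mu2\|P_0(y-\nu)\|^2$, with $\nu\in\mathbb R^{d_y}$. This is (6) for an exact kernel basis, with redundant upper coordinates, and no basis needs to be formed. Each gradient is computed to polynomial accuracy in $O(\log(1/\varepsilon))$ calls, which suffices for Lemma A.1. ∎

### A.3 Proof of the Lower Bound

The upper objective hides a path that must be followed in order. Many steps of the path are gates, each opened by its own random vector. The lower problem stores noisy copies of these vectors in smooth multilinear maps, and one lower call reveals only enough information for a constant number of gates.

Constants in this section depend only on $p$. The integers $J,D,m$ are chosen in Appendix A.3.3. We fix a small constant $\delta_0$ and then large constants $\Lambda_1,\dots,\Lambda_4$, in this order. Define the Huber function
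$$H_a(t)=\int_0^t\min\{\tau,a\}\,d\tau.$$
For a closed convex set $\mathcal C$, the function $H_a(\operatorname{dist}(\cdot,\mathcal C))$ is convex and $a$-Lipschitz, and its gradient is $1$-Lipschitz.

#### A.3.1 A hidden path with gates

Number the nodes of a complete binary tree with $2^J$ leaves as $1,\dots,N$ in post-order. Every subtree is then an interval that ends at its root. Let $\ell(n)$ be the height of node $n$, with leaves at height zero. Let $\theta_n$ be the number of leaves in $\{1,\dots,n\}$ minus $1/2$. The *stack* before $n$ is
$$P(n)=\{i<n:\operatorname{parent}(i)\ge n\}.$$

The variable $u$ has $2J+1$ blocks in $\mathbb R^D$. There is one for the root, and there are two at each other height, for left and right children. Write $u_{[i]}$ for the block of node $i$. The parent of a node in $P(n)$ is $n$ or an ancestor of $n$. Hence the nodes of $P(n)\cup\{n\}$ use distinct blocks.

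Each node has a *key* $a_i\in\mathbb R^D$ of norm $2^{\ell(i)}$. Assume that distinct keys of height $\ell$ are more than $2^\ell$ apart. Put $e_i=\|u_{[i]}-a_i\|$.

Some leaves are *gates*, and each gate $n$ has a vector $\alpha_n\in\mathbb R^m$. Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. For $v\in\mathbb R^m$, set $o_n(v)=\omega(\|v-\alpha_n\|)$ at gates and $o_n=1$ at other nodes.

Let
$$\Lambda=\Lambda_4+3,\qquad s=20J\Lambda,\qquad h=sH_{1/s},\qquad E_n=\Lambda\sum_{i\le n}2^{\ell(i)}.$$
The function $h$ has slope exactly $1$ beyond $1/s$. For a block of height $\ell$, let its *baseline* be $h$ applied to its distance from the centered ball of radius $2^\ell$. Let $b_{[n]}$ be the baseline of the block of $n$, and let $b$ be the sum of all baselines. Define
$$U_n(\theta,u,v)=-E_n+\Lambda_4h(|\theta-\theta_n|)+b+s\sum_{i\in P(n)}h(e_i)+o_n(v)\big(h(e_n)-b_{[n]}\big),\tag{8}$$
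and $U=\min_nU_n$. The last term of (8) is the *hint* for $n$. It lies in $[0,2^{\ell(n)+1}]$. Call $n$ *active* at a point if $U_n=U$ there.

**Lemma A.3 (Comparisons).** *Suppose that $n$ is active.*

*(a) Every $i\in P(n)$ satisfies $e_i<2^{\ell(i)}/2$.*

*(b) If $i<N$ is $n$ or an ancestor of $n$, then $e_i>1/s$.*

*Proof.* (a) Suppose that $e_i\ge2^\ell/2$, where $\ell=\ell(i)$. Let $n^-$ be the first leaf in the subtree of $i$. Then $P(n^-)\subseteq P(n)\setminus\{i\}$. Both $n^-$ and $n$ lie in the subtree of the parent of $i$. Therefore $E_n-E_{n^-}\le\Lambda(J+1)2^{\ell+1}$ and $|\theta_n-\theta_{n^-}|\le2^{\ell+1}$. It follows that
$$U_n-U_{n^-}\ge s2^{\ell-1}-\tfrac12-\Lambda(J+1)2^{\ell+1}-\Lambda_42^{\ell+1}-2>0,$$
a contradiction.

(b) We have $P(i+1)\subseteq P(n)\cup\{i\}$. If $e_i\le1/s$, then
$$U_{i+1}-U_n\le-(E_{i+1}-E_n)+\Lambda_4(i+1-n)+\tfrac12+2^{\ell(i+1)+1}.$$
This is negative, because $E_{i+1}-E_n\ge\Lambda_4(i+1-n)+3\cdot2^{\ell(i+1)}$. ∎

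We will also use the following fact:
$$\text{if }n'>n,\text{ then }P(n')\text{ contains }n\text{ or an ancestor of }n.\tag{9}$$
Indeed, take the last node below $n'$ in the numbering on the path from $n$ to the root.

**Lemma A.4 (Common descent).** *Let $n<N$ be the first active node at $(\theta,u,v)$. Let $(g_\theta,g_u,g_v)$ be a convex combination of the active gradients.*

*(a) If $|\theta-\theta_n|\ge\delta_0$, then $|g_\theta|+2\sqrt J\|g_u\|\ge\Lambda_4$.*

*(b) In all cases, $2\sqrt J\|g_u\|\ge o_n(v)/2$.*

*Proof.* By Lemma A.3(a) and the separation of keys, each block carries at most one key that belongs to an active stack. We construct a direction in $u$. Move $u_{[n]}$ toward $a_n$ at speed $1/2$. Move every other block toward its active-stack key at speed $1$, provided it has one at distance greater than $1/s$. Keep the remaining blocks and $v$ fixed. This direction has norm at most $2\sqrt J$. No baseline increases, since each key lies in the corresponding ball.

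For (a), also move $\theta$ toward $\theta_n$ at speed $1$. For (b), keep $\theta$ fixed. We may assume $1/s\le\delta_0$.

Consider $U_n$. Its stack does not use $u_{[n]}$, so no stack term increases. Its hint and the baseline of $u_{[n]}$ sum to $(1-o_n)b_{[n]}+o_nh(e_n)$. Since $e_n>1/s$, this has derivative at most $-o_n/2$. In case (a), the term in $\theta$ contributes a further $-\Lambda_4$.

Now let $n'>n$ be active, and take $i\in P(n')$ from (9). Lemma A.3(b) gives $e_i>1/s$. If $i=n$, its stack term has derivative $-s/2$. Otherwise it has derivative $-s$, and the only stack term that can increase is the one in block $u_{[n]}$, at rate at most $s/2$. The hint and the term in $\theta$ increase at total rate at most $2+\Lambda_4$. So $U_{n'}$ has derivative at most $-s/2+2+\Lambda_4\le-\Lambda_4$.

Averaging the directional derivatives proves both claims. ∎

Gates are leaves, so their hints are bounded by $2$. Every $U_n$ therefore satisfies
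$$\|\nabla_vU_n\|\le C,\qquad|\partial_\theta U_n|\le\Lambda_4,\qquad\|\nabla U_n\|\le Cs\sqrt J,\tag{10}$$
and $\nabla U_n$ is $K$-Lipschitz with $K=Cs^2$. The constants $C\ge1$ here are absolute. For $z=(\theta,u,v)$, define
$$V(z)=\max_{z'}\big\{U(z')-K\|z-z'\|^2\big\}.\tag{11}$$
The function $U-\frac K2\|\cdot\|^2$ is concave, so the maximizer $z'$ is unique. The optimality condition and Danskin's theorem give
$$\nabla V(z)=2K(z'-z)\in\operatorname{conv}\{\nabla U_n(z'):n\text{ active at }z'\}.\tag{12}$$
Concavity also gives $\langle\nabla V(z_1)-\nabla V(z_2),z_1'-z_2'\rangle\le K\|z_1'-z_2'\|^2$. Hence $z\mapsto z'$ is $2$-Lipschitz and $\nabla V$ is $6K$-Lipschitz. Finally, $V\ge U\ge-E_N$ and $U\le U_1$, so
$$V(0)-\inf V\le CJ2^J.\tag{13}$$

#### A.3.2 Storing the gate vectors in a smooth function

Let $m$ and $1=\rho_1\le\dots\le\rho_p\le2^J$ be powers of two, with $\rho_{i+1}\le m\rho_i$. Fix a smooth $\beta:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac1{8p},1-\frac1{8p}]$. Let $\mathbf e_0,\dots,\mathbf e_{m-1}$ be the standard basis of $\mathbb R^m$.

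For $0\le c<2^J/\rho_p$, let $\mathsf T_c=\mathsf A_c+\mathsf Z_c/100$ be a $(p-1)$-linear map on $\mathbb R^m$ with values in $\mathbb R^m$. For $p=1$ it is a vector. Introduce variables $\eta_1,\dots,\eta_{p-1}\in\mathbb R^m$, and define
$$\zeta_i(\theta)=\rho_i\sum_{l\in\mathbb Z}\beta(\theta/\rho_i-l)\,\mathbf e_{l\bmod m},$$
$$\Theta(\theta,\eta)=\sum_c\beta(\theta/\rho_p-c)\,\mathsf T_c\Big[\frac{\eta_1}{\rho_1},\dots,\frac{\eta_{p-1}}{\rho_{p-1}}\Big].$$
The first two derivatives of each $\zeta_i$ are bounded by $C$.

Declare a leaf $n$ to be a gate if the fractional part of $\theta_n/\rho_i$ lies in $[\frac1{8p},1-\frac1{8p}]$ for every $i\le p$. These fractional parts are uniformly distributed over the midpoints of $\rho_i$ equal cells. Each $i$ therefore excludes at most a fraction $1/(2p)$ of the leaves, and there are at least $2^{J-1}$ gates.

At a gate, $\Theta(\theta_n,\zeta(\theta_n))$ is one fiber $\mathsf T_c[\mathbf e_{l_1},\dots,\mathbf e_{l_{p-1}}]$. Distinct gates use distinct fibers, because $\rho_{i+1}/\rho_i$ divides $m$. Let $\alpha_n$ be the corresponding fiber of $\mathsf A_c$.

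Draw all entries of $\mathsf A$ and $\mathsf Z$ independently from $N(0,1/m)$. Draw the keys independently and uniformly from their spheres. Call the draw *regular* if:

- the keys are separated as in Appendix A.3.1;
- every $\|\mathsf T_c\|$ is at most a constant $C_T$;
- at every gate, $\|\alpha_n\|\ge0.9$ and the fiber of $\mathsf Z$ has norm at most $2$.

Spherical and Gaussian concentration, with a net argument for the tensor norms, show that the draw is irregular with probability at most $CN^2e^{-c\min\{D,m\}}$. Until Appendix A.3.4, assume that it is regular.

Put
$$B=2^pC_T,\qquad \mathcal B=\{(v,\eta):\|v\|\le B,\ \|\eta_i\|\le\rho_i\text{ for all }i\},\qquad \mathfrak d=\operatorname{dist}((v,\eta),\mathcal B).$$
Let $\chi$ be a smooth radial cutoff that equals $1$ on the ball of radius $B+p+2$ and vanishes outside twice that ball. Define
$$G=\chi\big((v,\eta)/\rho_p\big)\,\langle v,\Theta(\theta,\eta)\rangle,\qquad\Gamma=\frac{\rho_p^{p-1}}{\rho_1\cdots\rho_p}\ge1.$$
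By multilinearity, $G$ is $\Gamma\rho_p^2$ times a function of $(\theta,v,\eta)/\rho_p$ with bounded derivatives. Thus
$$\|\nabla^iG\|\le C\Gamma\rho_p^{2-i}\qquad(0\le i\le p+2).\tag{14}$$
Where $\mathfrak d\le1$, the cutoff equals $1$, $\|\Theta\|\le B$, and $\|\nabla\Theta\|,\|\nabla G\|\le C$. Together with (14), this gives
$$\|\nabla G\|\le C+C\Gamma\min\{\mathfrak d,\rho_p\}\quad\text{everywhere}.\tag{15}$$
None of these constants depends on $\delta_0$ or the $\Lambda_i$. Set
$$\Psi_0=V(\theta,u,v)+\Lambda_1H_{B+1}(\|v\|)+\Lambda_2\sum_{i<p}H_1(\|\eta_i-\zeta_i(\theta)\|)+\Lambda_3\Gamma H_{\rho_p}(\mathfrak d),$$
$$\Psi=\Psi_0-\Lambda_1G.$$

**Lemma A.5 (No early stationary point).** *Let $z'=(\theta',u',v')$ be the maximizer in (11) for $(\theta,u,v)$. If some node below $N$ is active at $z'$, then $\|\nabla\Psi(\theta,u,v,\eta)\|>1/(8\sqrt J)$.*

*Proof.* Suppose otherwise, and write $\nabla V=(g_\theta,g_u,g_v)$. Only $V$ depends on $u$, so $2\sqrt J\|g_u\|\le1/4$.

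First consider the gradient in $(v,\eta)$. The last term of $\Psi_0$ contributes a vector of norm $\Lambda_3\Gamma\min\{\mathfrak d,\rho_p\}$. By (10) and (15), all other terms contribute at most
$$C(\Lambda_1+\Lambda_2)+C\Lambda_1\Gamma\min\{\mathfrak d,\rho_p\}.$$
For large $\Lambda_3$, this forces $\mathfrak d<1$.

Next pair $\nabla_{\eta_i}\Psi$ with $\eta_i-\zeta_i(\theta)$, and pair $\nabla_v\Psi$ with $v-\Theta$. The last term of $\Psi_0$ contributes nonnegatively to both, because $\zeta_i$ and $\Theta$ lie in the corresponding factors of $\mathcal B$. We obtain
$$\Lambda_2\min\{1,\|\eta_i-\zeta_i(\theta)\|\}\le1+C\Lambda_1,\qquad\Lambda_1\|v-\Theta(\theta,\eta)\|\le1+\|g_v\|.$$
For large $\Lambda_1$ and then $\Lambda_2$, both distances are at most $\delta_0$.

The equation in $\theta$ gives $|g_\theta|\le1+C(\Lambda_1+\Lambda_2)\le\Lambda_4/2$. Let $n<N$ be the first active node at $z'$. By (12) and Lemma A.4(a), $|\theta'-\theta_n|<\delta_0$. Equations (10) and (12) also give $|\theta'-\theta|\le\delta_0$ and $\|v'-v\|\le\delta_0$ for large $\Lambda_4$.

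If $n$ is a gate, the Lipschitz bounds on $\Theta$ and $\zeta$ now imply
$$\|v'-\alpha_n\|\le C\delta_0+\tfrac1{50}\le\tfrac18$$
for small $\delta_0$. Thus $o_n(v')=1$, whether or not $n$ is a gate. Lemma A.4(b) gives $2\sqrt J\|g_u\|\ge1/2$, a contradiction. ∎

#### A.3.3 The bi-level instance

Let $\lambda=\log_2(1/\varepsilon)$ and $\varepsilon_1=32\varepsilon\sqrt\lambda$. Choose a large constant $C_1$ and a small constant $c_1$. Take the following powers of two:
$$m\in\Big(\frac d{8p},\frac d{4p}\Big],\qquad R\in\big[C_1\lambda^{5/2}R_*,\,2C_1\lambda^{5/2}R_*\big),\qquad 2^J\in\Big(\frac{c_1}{2\varepsilon R\lambda^{3/2}},\frac{c_1}{\varepsilon R\lambda^{3/2}}\Big].$$
We have $\varepsilon\le R_*\le\varepsilon^{1/p}$. For small $\varepsilon$, it follows that $R\le1/2$, $2^J\ge1/R$, $J\le2\lambda$, and
$$2^J\ge c\,\mathcal N_p(d,\varepsilon)/\lambda^4.\tag{16}$$

Set $\rho_i=\min\{m^{i-1},1/R\}$ and $D=\lfloor d/(4J+2)\rfloor$. The variables $(\theta,u,v,\eta)$ fit in $\mathbb R^d$, and we leave any remaining coordinates unused. The hypothesis on $d$ makes $\min\{D,m\}$ an arbitrarily large constant multiple of $\log(Q/\varepsilon)$.

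Put $\varrho=R\rho_p\le1$ and $\Pi=\prod_{i\le p}(R\rho_i)\le R$. For some $l\in\{1,\dots,p\}$ we have $\Pi=R^lm^{l(l-1)/2}$. The definition of $R_*$ gives $R_*^ld^{l(l-1)/2}\ge\varepsilon$ for every such $l$. Therefore
$$\Pi\ge cC_1\lambda^{5/2}\varepsilon.\tag{17}$$

Fix a smooth compactly supported $\psi$ with $\psi(t)=t$ on $[-1,1]$. For $x\in\mathbb R^d$ and $y\in\mathbb R$, define
$$Y(x)=\varepsilon_1R\Lambda_1G(x/R),\qquad F(x,y)=\varepsilon_1R\,\Psi_0(x/R)-y,$$
$$f(x,y)=\tfrac12y^2-Y(x)\,\varrho\,\psi(y/\varrho)+\tfrac12Y(x)^2.$$

*The lower objective.* By (14),
$$\|\nabla^iY\|\le C(\varepsilon_1/\Pi)\,\varrho^{p+1-i}\qquad(0\le i\le p+2).$$
Hence the $i$th derivative of $f-y^2/2$ has norm at most $C(\varepsilon_1/\Pi)\varrho^{p+2-i}$. By (17), this is at most $1/2$ for large $C_1$. So $f(x,\cdot)$ is $1/2$-strongly convex and has the required derivative bounds. Since $|Y|<\varrho$, its minimizer is $Y(x)$ and its minimum is zero. Also $Y(0)=0$, and
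$$\Phi(x)=F(x,Y(x))=\varepsilon_1R\,\Psi(x/R).$$

*The upper objective.* The gradient of $\Psi_0$ is bounded by $C(J^{3/2}+\Gamma\rho_p)$ and is $C(J^2+\Gamma)$-Lipschitz. We have
$$\frac{\varepsilon_1\Gamma}R=\frac{\varepsilon_1}\Pi\varrho^{p-1},\qquad \varepsilon_1\Gamma\rho_p=\frac{\varepsilon_1}\Pi\varrho^p,\qquad\frac{\varepsilon_1J^2}R\le\frac{\varepsilon_1J^2}\Pi\le\frac C{C_1}.$$
For large $C_1$, it follows that $\|\nabla F\|\le2$, that $\|\nabla Y\|,\|\nabla\Phi\|\le1$, and that $\nabla F$ and $\nabla\Phi$ are $1/2$-Lipschitz. By (13), the initial gap is at most $C\varepsilon_1RJ2^J+\sup|Y|$, which is at most $1$ for small $c_1$.

*Other splits of $d$.* For $k>0$, declare any $k$ coordinates of $x$ to be lower variables. The PL inequality persists, because the minimum over $y$ is always zero. The set $\mathcal M$ is still the graph of $Y$. Near this graph, $f=\frac12(y-Y)^2$, so the lower Hessian has nullity $k$ on $\mathcal M$.

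In every split, $\mathcal T$ contains the tangent space of the graph, so $\mathcal R\ge\|\nabla\Phi\|/\sqrt2$. If Lemma A.5 applies at $x/R$, then $\|\nabla\Phi(x)\|>2\sqrt2\,\varepsilon$. Consequently
$$\|\nabla\Phi\|>2\varepsilon\quad\text{throughout the ball of radius }\varepsilon\text{ about }x,\tag{18}$$
and no output $(x,y)$ is $\varepsilon$-stationary.

#### A.3.4 Counting the information in lower calls

*Proof of Theorem 4.5.* Condition on the algorithm's random seed, and let $q$ be its budget of lower calls. Treat its output as one additional upper call.

On a lower call at $x$, give the algorithm $Y(x)$, $\nabla Y(x)$, and the product of $\nabla^2Y(x)$ with a vector of its choice. These determine all the answers allowed in the theorem. They consist of at most $2d+1\le17pm$ linear measurements of $\mathsf T=\mathsf A+\mathsf Z/100$.

*A simulated run.* The simulation opens gates in increasing order. Let $n$ be the first unopened gate. The current information consists of the lower-call answers, the keys $a_i$ with $i<n$, and the vectors $\alpha_i$ of the opened gates. Let $\widehat\alpha_n$ be the conditional mean of $\alpha_n$ given this information.

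Before each call, repeat the following as long as $\|\widehat\alpha_n\|\ge1/4$: open gate $n$, reveal $\alpha_n$, and reveal the keys that precede the next gate. Stop the simulation if all gates are open.

Lower calls are answered truthfully. Upper calls are answered with $U$ in (11) replaced by
$$U^{[n]}=\min\{U_1,\dots,U_{n-1},\ U_n\text{ without its hint}\}.$$
This function depends only on the current information. All other terms of $F$ are nonrandom. Simulated upper calls therefore reveal nothing new.

Orthonormalize the lower measurements as they arrive, and discard the redundant ones. Each new measurement then has the form
$$\langle\mathbf w,\mathsf A\rangle+\langle\mathbf w,\mathsf Z\rangle/100,$$
where $\mathbf w$ is a unit vector orthogonal to the earlier ones. Given the past, $\langle\mathbf w,\mathsf Z\rangle$ is $N(0,1/m)$ and independent of $\mathsf A$. The conditional law of the unrevealed entries of $\mathsf A$ is therefore always Gaussian. Write its covariance as $\Sigma/m$, where $0\prec\Sigma\preceq I$.

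*Few gates open.* The potential $-\log\det\Sigma$ starts at zero. A measurement increases it by at most $\log(1+10^4)$. By the Schur complement formula, opening gate $n$ decreases it by
$$-\log\det\Sigma_{nn}\ge m-\operatorname{tr}\Sigma_{nn},$$
where $\Sigma_{nn}$ is the block of $\alpha_n$. Its final value is at least $\operatorname{tr}(I-\Sigma)$.

For each gate, evaluate $\Sigma_{nn}$ and $\widehat\alpha_n$ just before it opens, or at the end of the run if it never opens. The preceding bounds give
$$\sum_{\text{gates }n}(m-\operatorname{tr}\Sigma_{nn})\le17pmq\log(1+10^4).$$
These evaluation times are bounded stopping times, and $\mathbb E\|\alpha_n\|^2=1$. Hence $\mathbb E\|\widehat\alpha_n\|^2=\mathbb E[1-\operatorname{tr}\Sigma_{nn}/m]$. Every opened gate has $\|\widehat\alpha_n\|^2\ge1/16$, so the expected number of opened gates is at most $Cq$. If $q\le c2^J$ with $c$ small, Markov's inequality shows that all gates open with probability at most $1/4$.

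*The simulation agrees with the true run.* At a simulated upper call, let $z'=(\theta',u',v')$ be the maximizer in (11) for $U^{[n]}$. It is determined by the current information. Call the query *safe* if
$$\|v'-\alpha_n\|>\tfrac14\qquad\text{and}\qquad e_i(u')\ge2^{\ell(i)}/2\ \text{ for all }i\ge n.$$

Unrevealed keys remain independent and uniform, so the second condition fails with probability at most $Ne^{-cD}$. Suppose that the first condition fails and $\|\alpha_n\|\ge0.9$. Then $\langle v'/\|v'\|,\alpha_n\rangle\ge3/4$. Since $\|\widehat\alpha_n\|<1/4$, we get
$$\big\langle v'/\|v'\|,\ \alpha_n-\widehat\alpha_n\big\rangle\ge\tfrac12.$$
The left side is conditionally a centered Gaussian of variance at most $1/m$. This event therefore has probability at most $e^{-m/8}$. Since $N\le2\varepsilon^{-2}$, a union bound shows that, with probability at least $0.9$, the draw is regular and all upper calls are safe.

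Consider a safe query for a regular draw. By (9) and Lemma A.3(a), no node after $n$ is active for $U$ at $z'$. The hint for $n$ also vanishes near $z'$. Thus $U=U^{[n]}$ in a neighborhood of $z'$. The objective in (11) is concave, so $z'$ is also its global maximizer for the true $U$. By (11) and (12), the true and simulated answers coincide.

With probability at least $0.65$, therefore, the draw is regular, the two runs coincide, and some gate $n<N$ is still unopened at the output. The output query is safe, so Lemma A.5 applies and (18) holds. Averaging over the seed gives a regular instance on which the algorithm fails with probability greater than $1/2$. Equation (16) completes the proof. ∎

*Proof of Corollary 4.6.* Take $\Phi$ from the hard family for $p=1$. The pair $F'(x,y)=\Phi(x)$ and $f'(x,y)=y^2/2$ satisfies the assumptions for every $p$ and every split of $d$. Calls to $f'$ reveal nothing. A call to $F'$ can be simulated by one upper call and one lower call that returns $Y$ and $\nabla Y$.

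Apply the preceding proof with $Q=q\le c\varepsilon^{-2}/\log^4(1/\varepsilon)$. It shows that, on some instance, (18) holds at the output with probability greater than $1/2$. That output is not $\varepsilon$-stationary for $(F',f')$. ∎
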